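\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{mdframed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newmdtheoremenv{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newmdtheoremenv{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{When Physical Backpropagation Implies an Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlinear network can compute its own gradient with one nudged run if its Jacobian at the steady state is diagonally similar to its transpose. The similarity may change arbitrarily from one steady state to the next, so this condition appears much weaker than the existence of an energy. We determine when it is not. For connected networks of at least five real sites, the condition forces every internal force to be a function of the site's own state and of the corresponding partial derivative of a single hidden energy, unless the Jacobian has a rank-one cut or is a Loewner matrix. The list of exceptions is exact: every exceptional matrix is the Jacobian of an analytic network that is exactly trainable and has no such energy. The exceptions never occur on rings of five or more sites or on square lattices, whatever the coupling laws. Where they are absent, networks with sign-symmetric couplings cannot sustain oscillations, whereas a single rank-one cut permits a periodic orbit. Finally, in networks without such cuts and with tunable on-site stiffness, the similarity condition is itself necessary. It already follows if the nudged response has the correct signs for losses on two output sites.
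\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Equilibrium Propagation (EP) trains a physical network by comparing a free steady state with a weakly nudged one~\cite{SB}. Its derivation starts from an energy function. Active and feedback-controlled devices come with no such function, and exact gradients for general non-conservative networks have been obtained by altering the dynamics during learning~\cite{Scurria}.

B\"osch, Gediz, Wanjura and T\"ureci~\cite{BGWT} showed that much can be done on unaltered hardware. For a stationary problem it suffices that a known matrix $S$, the \emph{intertwiner}, carries the transposed Jacobian to the Jacobian at the steady state. They emphasize that their constructions use a condition on the linearized dynamics and make no use of a potential. Diagonal intertwiners are of particular interest, because they need only one gain per site. For linear wave networks they have since been developed by Fern\'andez-Alc\'azar et al.~\cite{FA} and realized experimentally by Li et al.~\cite{Li}.

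In a nonlinear network each input produces a different steady state, and each steady state may have its own intertwiner. If one diagonal $S$ serves all states, the Poincar\'e lemma immediately gives a potential. If $S$ varies with the state, that argument is unavailable. One might therefore expect a large class of exactly trainable devices that have nothing to do with energies.

In this article we show that, with two explicit exceptions, there is no such class. The pointwise condition integrates to a hidden energy $E$, with internal forces
\[
 F_i(u)=g_i\bigl(u_i,\partial_iE(u)\bigr).
\]
The learning rule is then EP in disguise. The gain at a site, which a priori depends on the whole network, can be chosen to depend only on the state and drive of that site.

The first exception is a bottleneck: two groups of sites that interact through a single linear combination of their states. The second is less expected. It consists of the Loewner matrices of rational interpolation, and it includes fully connected networks in which every cut has maximal rank. For every matrix in either class we construct an exactly trainable network that has this Jacobian and has no hidden energy.

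\paragraph{Disclaimer.}
We treat stationary problems with one real variable per site, and protocols that use one infinitesimal nudge and site-by-site gains. Intertwiners that mix sites, complex fields and trajectory losses are not covered. Trainability is required on an open set of states, as is appropriate when each site has an adjustable bias. ``Smooth'' means $C^\infty$.

\paragraph{Structure.}
Section~\ref{s:setup} fixes the setting and Sec.~\ref{s:overview} states the classification. Section~\ref{s:two} shows that the intertwining condition is necessary. Section~\ref{s:energy} constructs the energy, Sec.~\ref{s:exotic} constructs the exceptional devices, and Sec.~\ref{s:dynamics} draws the consequences for relaxation. Related work is discussed where it is used. The appendices contain the linear algebra.

\section{Introducing site-wise reciprocity}\label{s:setup}

Let $F$ be a smooth internal force on an open set $U\subset\R^N$, with Jacobian $J=F_u$. Under a constant drive $f$ the network evolves by
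\begin{equation}\label{eq:dyn}
 \dot u+F(u)-f=0 .
\end{equation}
Consider a linearly stable fixed point $u^*$ and a loss $\chi$ with gradient $q$ at $u^*$. The adjoint field $a$ and the gradient with respect to a parameter $p$ are given by~\cite{BGWT}
\begin{equation}\label{eq:adjoint}
 J^Ta+q=0,\qquad \frac{d\chi}{dp}=\langle a,F_p-f_p\rangle .
\end{equation}

\begin{definition}[Site-wise reciprocity and hidden energy]
A matrix $J$ is \emph{symmetrizable} if
\begin{equation}\label{eq:inter}
 SJ^TS^{-1}=J
\end{equation}
for an invertible $S=\diag(s_1,\dots,s_N)$. Equivalently, $H=S^{-1}J$ is symmetric. The force $F$ is \emph{site-wise reciprocal} if $J(u)$ is symmetrizable at every $u$. It has a \emph{hidden energy} if there are smooth functions $E(u)$ and $g_i(x,y)$ such that
\begin{equation}\label{eq:hidden}
 F_i(u)=g_i\bigl(u_i,\partial_iE(u)\bigr),\qquad \partial_yg_i\neq0,\qquad i=1,\dots,N .
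\end{equation}
\end{definition}

Neither property changes if we multiply the $F_i$ by nonzero constants or add an on-site stiffness $Du$ with $D$ diagonal. Any state can be made a stable fixed point by a large stiffness and a suitable drive.

\paragraph{Physical adjoint algorithm.}
Let $u^{*\epsilon}$ be the steady state under the drive $f-\epsilon S(u^*)q$. By~\eqref{eq:inter}, its derivative at $\epsilon=0$ is
\begin{equation}\label{eq:response}
 \delta u=-J^{-1}Sq=Sa .
\end{equation}
Each site therefore recovers $a_i$ by dividing its own response by $s_i$. This is the stationary construction of Ref.~\cite{BGWT}, and it is the sense in which a site-wise reciprocal network is exactly trainable.

\paragraph{The interaction graph.}
For a symmetrizable $J$, join $i\ne j$ when $J_{ij}\neq0$. Along each edge $s_i/s_j=J_{ij}/J_{ji}$, so symmetrizability is Kolmogorov's loop condition on these ratios~\cite{Kol,FA,Li}. We call $J$ \emph{connected} if this graph is connected. Then $S$ is unique up to a common factor, and with the normalization $s_1=1$ it depends smoothly on $u$.

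\paragraph{A test for a hidden energy.}
Differentiating~\eqref{eq:hidden} gives $J=\diag(\partial_yg_i)E_{uu}+\diag(\partial_xg_i)$. A hidden energy thus implies site-wise reciprocity, with $s_i=\partial_yg_i$. An example is $F_i=u_i-\tanh(\sum_jw_{ij}u_j)$ with symmetric $w$. These gains depend on the state, but locally $s_i$ is a function of $u_i$ and $F_i$ alone. Its differential therefore lies in the plane of one-forms
\begin{equation}\label{eq:planes}
 P_i=\spn(du_i,dF_i).
\end{equation}
Consequently, if a connected network has a hidden energy and $S$ is any smooth diagonal intertwiner, there is a smooth function $\varphi$ with
\begin{equation}\label{eq:test}
 d\log|s_i|+d\varphi\in P_i\qquad\text{for all }i .
\end{equation}

\section{Which trainable devices have an energy: an overview}\label{s:overview}

Our question is the converse of the implication just noted.

\begin{mdframed}
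\noindent If a network can generate its adjoint field at every operating point, with gains that may be recalibrated at each one, must it have a hidden energy?
\end{mdframed}

The answer can be read from the Jacobian at one point. We write $J[A,B]$ for the submatrix with rows in $A$ and columns in $B$.

\begin{definition}[Splits and Loewner matrices]
A \emph{split} of $J$ is an ordered partition $(A,B)$ of the sites with $|A|,|B|\ge2$ and $\rank J[A,B]\le1$. The matrix $J$ is \emph{Loewner} if $\rank(CJ-JC)\le2$ for some $C=\diag(c_1,\dots,c_N)$ with distinct real entries, called its \emph{nodes}.
\end{definition}

Both properties ignore the diagonal of $J$ and are shared by $J$ and $S^{-1}J$. A symmetric $H$ is Loewner exactly when
\begin{equation}\label{eq:loewner}
 H_{ij}=\frac{[v_i,v_j]}{c_i-c_j}\quad(i\ne j),\qquad [v,w]:=\det(v,w),
\end{equation}
for some vectors $v_i\in\R^2$. The choice $v_i=(\phi(c_i),1)$ gives the classical matrix of divided differences of a function $\phi$. For $N\ge4$, a symmetrizable matrix without a split is connected.

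\begin{theorem}[Classification]\label{thm:main}
Let $N\ge5$ and let $J_0$ be connected and symmetrizable. The following are equivalent.
\begin{itemize}
\item[(a)] Every smooth site-wise reciprocal force with $F_u(u^0)=J_0$ has a hidden energy near $u^0$.
\item[(b)] $J_0$ has no split and is not Loewner.
\end{itemize}
\end{theorem}

The two implications are Theorems~\ref{thm:energy} and~\ref{thm:exotic}. Table~\ref{tab:cases} lists the main cases.

\paragraph{Generic couplings.}
Condition (b) holds for almost every symmetric matrix. A split imposes polynomial equations. In~\eqref{eq:loewner}, the numerators have $2N-3$ free parameters. A M\"obius transformation of the nodes can be absorbed into the $v_i$, so the nodes add only $N-3$. The total $3N-6$ is less than $N(N-1)/2$ for $N\ge5$.

\paragraph{Graphs that force an energy.}
Often (b) follows from the wiring alone. A connected graph is \emph{prime}~\cite{Cun} if it has no partition into two sides of size at least two whose crossing edges form a complete bipartite graph. Every symmetrizable matrix with a prime interaction graph and $N\geq5$ satisfies (b). Indeed, the support of a rank-one block is complete bipartite, which excludes splits. In~\eqref{eq:loewner} connectedness gives $v_i\ne0$, and two sites are non-adjacent exactly when $v_i\parallel v_j$. The graph of a Loewner matrix is therefore complete multipartite. Such a graph has two vertices with the same neighbors among the remaining ones, so it is not prime.

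In a 2-connected graph, a complete bipartite crossing has at least two vertices on each side and hence contains a 4-cycle. Rings with $N\ge5$ and 2-connected pieces of the honeycomb lattice are therefore prime. So is every rectangular grid with at least two plaquettes: the crossing would consist of the four edges of one plaquette, and a neighboring plaquette reconnects the two sides.

\begin{table}[t]
\centering\small
\caption{Connected site-wise reciprocal networks. The first four rows assume $N\ge5$.}
\label{tab:cases}
\medskip
\begin{tabular}{@{}llcc@{}}
\toprule
\textbf{Jacobian} & \textbf{Example} & \textbf{Energy forced} & \textbf{Sec.}\\
\midrule
Prime interaction graph & Ring or grid, any coupling laws & yes & \ref{s:energy}\\
No split, not Loewner & Generic all-to-all coupling & yes & \ref{s:energy}\\
Has a split & Two modules joined by one bond & no & \ref{ss:split}\\
Loewner & $J_{ij}=1/(i+j)$ & no & \ref{ss:loewner}\\
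Four sites & Ring of four & no & \ref{ss:split}\\
\bottomrule
\end{tabular}
\end{table}

\section{Two outputs force the intertwining condition}\label{s:two}

Condition~\eqref{eq:inter} delivers the exact adjoint for losses on any site. A practical device has few outputs, and one may be content with correct signs. We first show that these concessions gain nothing if the on-site stiffnesses are tunable.

Fix a state with Jacobian $J$. Add a stiffness $D=\diag(D_1,\dots,D_N)$, adjust the drive to keep the state fixed, and write
\[
 G=(J+D)^{-1}.
\]
A \emph{tetrad} of $G$ is a minor $\det G[\{i,j\},\{k,l\}]$ with four distinct indices. If $J$ has no split, all entries and all tetrads of $G$ are nonzero for an open dense set of $D$ (Lemma~\ref{lem:generic}).

\begin{theorem}[Necessity of the intertwiner]\label{thm:two}
Let $J$ be any real $N\times N$ matrix without a split, $N\ge5$. Suppose that for each $D$ in a nonempty open set there are nonzero gains $s_1,s_2$ with the following property. For every $q$ supported on sites $1$ and $2$, the response $-G(s_1q_1,s_2q_2,0,\dots,0)^T$ has the same sign as the adjoint $-G^Tq$ at every site, up to site-wise sign flips that do not depend on $q$. Then $J$ is symmetrizable.
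\end{theorem}

Shrink the open set so that all entries and tetrads of $G$ are nonzero. At site $i$, the response and the adjoint are linear functions of $(q_1,q_2)$ with the same kernel. Hence there are $r_i\ne0$, depending on $D$, such that
\begin{equation}\label{eq:rs}
 G_{oi}=r_iG_{io}s_o,\qquad o=1,2 .
\end{equation}
Taking $i=o$ gives $r_os_o=1$. It follows that
\[
 \kappa:=\frac{G_{12}}{G_{21}}=\frac{r_2}{r_1}=\frac{G_{1i}G_{i2}}{G_{2i}G_{i1}}\qquad(i\ge3).
\]
Since $\partial G_{jk}/\partial D_i=-G_{ji}G_{ik}$, this says that $\partial\kappa/\partial D_i=0$ for $i\ge3$. Differentiate $G_{12}=\kappa G_{21}$ with respect to $D_j$ and $D_k$, where $j\ne k$ and $j,k\ge3$:
\[
 G_{1j}G_{jk}G_{k2}+G_{1k}G_{kj}G_{j2}
 =\kappa\,\bigl(G_{2j}G_{jk}G_{k1}+G_{2k}G_{kj}G_{j1}\bigr).
\]
Now fix $D$ and put $K_{ij}=r_iG_{ij}$. By~\eqref{eq:rs}, $K_{io}=K_{oi}$ for $o=1,2$. Multiplying the last display by $r_1r_jr_k$ turns it into
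\[
 (K_{jk}-K_{kj})(K_{1j}K_{2k}-K_{1k}K_{2j})=0 .
\]
The second factor is a nonzero multiple of a tetrad. Thus $K$ is symmetric, and so is $K^{-1}=(J+D)\diag(r_i^{-1})$. This is~\eqref{eq:inter} with $S=\diag(r_i^{-1})$. \qed

\medskip
If the sign condition holds on an open set of states at which $J$ has no split, the network is therefore site-wise reciprocal there. With only one output the sign condition is empty for generic $D$, because the flips can absorb every sign.

\paragraph{Literature.}
Fern\'andez-Alc\'azar et al.~\cite{FA} show that an intertwiner that stays fixed under independent on-site tuning must be diagonal. Theorem~\ref{thm:two} does not assume an intertwiner, and its gains may change with $D$. Rank-one cuts are also the obstruction in Loewy's theorem on recovering a matrix from its principal minors~\cite{Loewy}.

\section{Networks with a hidden energy}\label{s:energy}

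\begin{theorem}[Sufficient conditions for a hidden energy]\label{thm:energy}
Let $N\ge5$ and let $F$ be smooth and site-wise reciprocal on $U$.
\begin{itemize}
\item \textbf{Local.} If $J(u^0)$ has no split and is not Loewner, then $F$ has a hidden energy near $u^0$.
\item \textbf{Global.} Suppose that $U$ is a product of open intervals, that the interaction graph does not depend on $u$, and that every $J(u)$ has no split and is not Loewner. Then $F$ has a hidden energy on all of $U$.
\end{itemize}
In both cases $E$ is unique up to a nonzero constant factor and the addition of single-site terms.
\end{theorem}

\subsection{Local}

Choose a smooth $S$, put $H=S^{-1}J$, and assign to each site the two-form
\begin{equation}\label{eq:omega}
 \omega_i=s_i^{-1}\,dF_i\wedge du_i=\sum_jH_{ij}\,du_j\wedge du_i .
\end{equation}
It spans $\Lambda^2P_i$. Symmetry of $H$ is the identity
\begin{equation}\label{eq:sum}
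 \omega_1+\dots+\omega_N=0 .
\end{equation}
We will show that one common rescaling makes all the $\omega_i$ closed. This rests on the following statement at a single point, which is proved in Appendix~\ref{a:rigid}.

\begin{lemma}\label{lem:rigid}
Let $N\ge5$ and let $H$ be symmetric, without a split and not Loewner. Define $\omega_i$ and the corresponding planes $P_i$ by~\eqref{eq:omega}. Then:
\begin{itemize}
\item[(i)] $P_i\cap P_j=0$ for $i\ne j$.
\item[(ii)] If one-forms $\alpha_i$ satisfy $\sum_i\alpha_i\wedge\omega_i=0$, there is a one-form $\alpha$ with $\alpha_i-\alpha\in P_i$ for all $i$.
\item[(iii)] If a two-form $\beta$ satisfies $\beta\wedge\omega_i=0$ for all $i$, then $\beta=0$.
\end{itemize}
\end{lemma}

These conclusions persist under small symmetric perturbations of $H$. This is clear for (i) and (iii). For (ii), the tuples with $\alpha_i\in\alpha+P_i$ always solve the equation, by~\eqref{eq:sum}, and by (i) they form a space of dimension $3N$. So (ii) says that a certain kernel has dimension at most $3N$, which is an open condition. We may therefore work on a box around $u^0$ on which (i)--(iii) hold.

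From~\eqref{eq:omega}, $d\omega_i=\alpha_i\wedge\omega_i$ with $\alpha_i=-d\log|s_i|$. Differentiating~\eqref{eq:sum} gives $\sum_i\alpha_i\wedge\omega_i=0$. By (ii), a single one-form $\alpha$ satisfies
\begin{equation}\label{eq:lee}
 d\omega_i=\alpha\wedge\omega_i\qquad\text{for all }i .
\end{equation}
By (i), this linear system for $\alpha$ is injective, so $\alpha$ is smooth. Differentiating~\eqref{eq:lee} gives $d\alpha\wedge\omega_i=0$ for all $i$. By (iii), $d\alpha=0$, so $\alpha=d\varphi$. Replace $S$ by $e^{\varphi}S$. Then $\omega_i$ becomes $e^{-\varphi}\omega_i$, which is closed.

For the rescaled $H$, closedness reads $\partial_kH_{ij}=\partial_jH_{ik}$ for $j,k\ne i$. Apply the Poincar\'e lemma on the slices $u_i=\text{const}$, with $u_i$ as a parameter. It gives smooth functions $y_i$ with $\partial_jy_i=H_{ij}$ for $j\ne i$. Since $H$ is symmetric, $\sum_iy_i\,du_i$ is closed, and so $y_i=\partial_iE$ for some $E$. We have obtained
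\begin{equation}\label{eq:slice}
 \partial_jF_i=s_i\,\partial_jy_i\qquad(j\ne i).
\end{equation}
Every site has a neighbor, so $(u_i,y_i)$ is a submersion. By~\eqref{eq:slice}, $F_i$ is locally constant on its fibers. Near $u^0$ we therefore have $F_i=g_i(u_i,y_i)$ with $\partial_yg_i=s_i$.

For uniqueness, let $S$ and $\lambda S$ be the intertwiners $\diag(\partial_yg_i)$ of two hidden energies. Then $d\lambda\in P_1\cap P_2=0$. Hence the mixed second derivatives of the two energies agree up to a constant factor. \qed

\subsection{Global}

Under the global hypotheses, the argument up to~\eqref{eq:slice} applies on all of $U$. It remains to show that the fibers of $(u_i,y_i)$ are connected, for then $g_i$ is well defined and smooth on the image of this submersion.

On a slice $u_i=\text{const}$, each derivative $\partial_jy_i$ vanishes identically or nowhere. Discard the variables of the first kind and reflect the others as needed, so that $y_i$ is strictly increasing in each variable. Let $z,z'$ lie on one level set, and let $z^-$ and $z^+$ be their coordinate-wise minimum and maximum. For $w$ on the segment from $z$ to $z'$, the broken line $z^-\to w\to z^+$ lies in the box and is monotone. It therefore meets the level set in exactly one point. By uniqueness and compactness this point depends continuously on $w$, and it moves from $z$ to $z'$. \qed

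\paragraph{The learning rule is Equilibrium Propagation.}
Near a fixed point, define $h_i$ by $g_i(x,h_i(x,f_i))=f_i$ and set
\begin{equation}\label{eq:W}
 W(u)=E(u)-\sum_i\int^{u_i}h_i(x,f_i)\,dx .
\end{equation}
Then $F_i-f_i=\mu_i\,\partial_iW$, where $\mu_i$ is the average of $\partial_yg_i(u_i,\cdot)$ between $h_i$ and $\partial_iE$. At the fixed point $\mu_i=s_i$. For a smooth family of site-wise reciprocal forces, every step above can be carried out smoothly in the parameter $p$. Thus $F_p-f_p=S\,\nabla W_p$ at the fixed point, and Eqs.~\eqref{eq:adjoint} and~\eqref{eq:response} give
\[
 \frac{d\chi}{dp}=\langle\delta u,\nabla W_p\rangle
 =\frac{d}{d\epsilon}\Big|_{\epsilon=0}W_p(u^{*\epsilon}).
\]
This is the EP formula for the energy $W$.

\paragraph{Calibration is local.}
At a steady state, $s_i=\partial_yg_i(u_i,h_i(u_i,f_i))$. For a given device, the gains on the whole $N$-dimensional operating range are thus specified by one function of two variables per site.

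\paragraph{Literature.}
For constant $S$, the existence of $E$ is the Poincar\'e lemma, as in the weighted potential games of Monderer and Shapley~\cite{MS}. Gains $s_i(u_i)$ appear in Cohen--Grossberg networks~\cite{CG} and in the detailed-balance condition reviewed in Ref.~\cite{CS}. These works assume a local form for the gains, which here is a conclusion. Ewerhart~\cite{Ew} derives conditions on cross-derivatives that are necessary for an ordinal potential. Duong et al.~\cite[Theorem~2.6]{Duong} state that pointwise symmetrizability characterizes weighted potential games. Their argument requires a constant symmetrizer, and Sec.~\ref{s:exotic} shows that otherwise even~\eqref{eq:hidden} can fail. The passage from~\eqref{eq:lee} to $d\alpha=0$ is Lee's argument from conformally symplectic geometry~\cite{Lee}. In the language of web geometry, Eq.~\eqref{eq:sum} with closed $\omega_i$ is an abelian relation~\cite{ChG}.

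\section{Trainable networks without an energy}\label{s:exotic}

\begin{theorem}[Every exception occurs]\label{thm:exotic}
Let $N\ge5$ and let $J_0$ be connected and symmetrizable. If $J_0$ has a split or is Loewner, there is a real-analytic site-wise reciprocal force near $0$, with $F_u(0)=J_0$, that has no hidden energy on any neighborhood of $0$.
\end{theorem}

After multiplying the forces by constants, we may assume that $J_0=H$ is symmetric.

\subsection{Splits}\label{ss:split}

Let $H[A,B]=vw^T$. By connectedness $v,w\ne0$. Put $m=v^Tu_A$ and $n=w^Tu_B$. For a quadratic form $Q$ in two variables, define
\[
 \Phi=n+\int_0^nQ(m,t)\,dt,\qquad
 F_A=H[A,A]\,u_A+v\,\Phi,\qquad
 F_B=H[B,B]\,u_B+w\,m .
\]
Then $F_u(0)=H$. Both diagonal blocks of the Jacobian are symmetric, and the off-diagonal blocks are $(1+Q)vw^T$ and $wv^T$. So $F$ is site-wise reciprocal near $0$, with $s_i=1+Q(m,n)$ on $A$ and $s_j=1$ on $B$.

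Suppose that $F$ has a hidden energy. By~\eqref{eq:test},
\begin{equation}\label{eq:XY}
 \log(1+Q)=X-Y,\qquad dX\in\bigcap_{i\in A}P_i,\qquad dY\in\bigcap_{j\in B}P_j .
\end{equation}
The one-forms $du_i$ $(i\in A)$ and $d\Phi$ are independent. In this frame the planes $P_i$, $i\in A$, have constant coefficients determined by $H$. Their intersection has dimension at most one. Otherwise they would all equal $\spn(du_i,du_{i'})$ for two sites $i,i'\in A$, whereas $dF_i$ involves $d\Phi$ when $v_i\ne0$.

Hence $X$ is a function of one linear combination $\ell$ of $u_A$ and $\Phi$, with coefficients determined by $H$. As $\Phi=n+O(|u|^3)$, the Hessian of $X$ at $0$ is a multiple of $d\ell(0)^2$, and $d\ell(0)$ does not depend on $Q$. The same reasoning applies to $Y$, with the frame $du_B,dm$. The Hessian of the right side of~\eqref{eq:XY} at $0$ therefore lies in a space of dimension at most two that is determined by $H$. The Hessian of the left side is $2Q(m,n)$, which ranges over a space of dimension three. Any $Q$ outside the smaller space gives a force without a hidden energy. \qed

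\paragraph{Example: a ring of four.}
The bound $N\ge5$ for rings cannot be lowered. Take
\[
 F_1=F_3=u_2+u_4,\qquad F_2=F_4=m:=u_1+u_3+u_1^2u_3 .
\]
An intertwiner is $S=\diag(1/\partial_1m,\,1,\,1/\partial_3m,\,1)$. A hidden energy would satisfy $\partial_1\partial_3E=0$ and $\partial_1m/\partial_3m=\partial_1\partial_2E/\partial_3\partial_2E$. This would force $\partial_1\partial_3\log(\partial_1m/\partial_3m)=0$, but that derivative equals $2$ at the origin.

\subsection{Loewner matrices}\label{ss:loewner}

Let $H$ have the form~\eqref{eq:loewner}. All $v_i$ are nonzero by connectedness. We first describe the linear network by a pair of polynomials, which site $i$ evaluates at $c_i$. We then replace one polynomial by a rational function with a movable pole.

\paragraph{The linear network.}
Put $\pi(c)=\prod_i(c-c_i)$. The polynomial row vectors $r(c)$ with $r(c_i)v_i=0$ for all $i$ form a submodule of $\R[c]^2$ of codimension $N$. It is free of rank two. Let the rows of $M(c)$ be a basis, with degrees $k\ge l$ and $k+l$ minimal. The determinant of $M$ has degree $N$ and vanishes at every $c_i$, so it is a nonzero multiple of $\pi$. The leading coefficients of the two rows are independent, since otherwise a row operation would lower $k$. Hence $k+l=N$, and in particular $k\ge3$.

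For $x\in\R^N$ define
\[
 \begin{pmatrix}\xi(c)\\ \eta(c)\end{pmatrix}=M(c)\sum_j\frac{x_jv_j}{c-c_j}.
\]
These are polynomials with $\deg\xi<k$ and $\deg\eta<l$. The map from $x$ to such pairs is injective, and hence bijective by a dimension count. Since $M(c_i)v_i=0$, there is a vector $n_i$ with $M(c_i)z=n_i[v_i,z]$ for all $z$. Evaluation at $c_i$ gives
\[
 \begin{pmatrix}\xi(c_i)\\ \eta(c_i)\end{pmatrix}
 =x_i\,M'(c_i)v_i+n_i\sum_{j\ne i}H_{ij}x_j .
\]
Choose $z$ with $[v_i,z]=1$. Differentiating $\det M=[Mv_i,Mz]$ at its simple zero $c_i$ shows that $[M'(c_i)v_i,n_i]\ne0$. There are therefore invertible $2\times2$ matrices $T_i$ such that
\begin{equation}\label{eq:Ti}
 \begin{pmatrix}x_i\\ (Hx)_i\end{pmatrix}=T_i\begin{pmatrix}\xi(c_i)\\ \eta(c_i)\end{pmatrix}
 \qquad\text{for all }x .
\end{equation}

\paragraph{The nonlinear network.}
Consider triples $(\nu,e,\sigma)$, where $e\in\R$ and $\nu,\sigma$ are polynomials with $\deg\nu\le k-2$ and $\deg\sigma<l$. They form a space of dimension $N$. We work near the base point $(1,e_0,0)$, where $e_0$ is not a node. Put $\rho(c)=\nu(c)/(c-e)$, write $\rho_0$ for its value at the base point, and define
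\begin{equation}\label{eq:nonlinear}
 \begin{pmatrix}u_i\\ F_i\end{pmatrix}
 =T_i\begin{pmatrix}(c_i-e_0)^2\bigl(\rho(c_i)-\rho_0(c_i)\bigr)\\ \sigma(c_i)\end{pmatrix}.
\end{equation}
With $d$ the differential on the space of triples,
\[
 d\rho(c)=\frac{\xi(c)}{(c-e)^2},\qquad
 \xi(c):=(c-e)\,d\nu(c)+\nu(c)\,de,\qquad \eta(c):=d\sigma(c).
\]
At the base point, $(\xi,\eta)$ identifies the tangent space with the pairs of polynomials of degrees less than $k$ and $l$, and $de=\xi(e_0)$. By~\eqref{eq:Ti}, the $u_i$ are local coordinates. Thus~\eqref{eq:nonlinear} defines an analytic force $F(u)$ with $F_u(0)=H$.

At all nearby points,
\[
 dF_i\wedge du_i=\kappa_i\,(c_i-e)^{-2}\,\xi(c_i)\wedge\eta(c_i)
\]
with nonzero constants $\kappa_i$. The two-form $\xi(c)\wedge\eta(c)$ is a polynomial in $c$ of degree at most $N-2$. Lagrange interpolation therefore gives $\sum_i\xi(c_i)\wedge\eta(c_i)/\pi'(c_i)=0$. This is~\eqref{eq:sum} with
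\begin{equation}\label{eq:gains}
 s_i=\frac{\kappa_i\,\pi'(c_i)}{(c_i-e)^2},
\end{equation}
so $F$ is site-wise reciprocal.

\paragraph{There is no hidden energy.}
If there were one, Eqs.~\eqref{eq:test} and~\eqref{eq:gains} would give
\[
 \Bigl(\frac{2}{c_1-e}-\frac{2}{c_2-e}\Bigr)de\in P_1+P_2
 =\spn\bigl(\xi(c_1),\eta(c_1),\xi(c_2),\eta(c_2)\bigr).
\]
At the base point take the tangent vector with $\xi(c)=(c-c_1)(c-c_2)$ and $\eta=0$, which exists because $k\ge3$. It annihilates $P_1+P_2$, but on it $de=\xi(e_0)\ne0$. This contradiction completes the proofs of Theorems~\ref{thm:exotic} and~\ref{thm:main}. \qed

\paragraph{Example: a network with no bottleneck.}
The matrix $H_{ij}=1/(i+j)$ is Loewner, with $c_i=i^2$ and $v_i=(i,1)$. It is a positive definite Cauchy matrix, so all its minors are nonzero. The resulting network has a stable fixed point, all-to-all coupling and maximal rank across every cut. It is exactly trainable, but every site needs the collective variable $e$ to set its gain~\eqref{eq:gains}.

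\paragraph{Literature.}
Networks coupled through a single collective signal go back at least to Grossberg's adaptation-level systems~\cite{Gro}. The relation between Loewner matrices, rational interpolation and reduced polynomial bases is classical~\cite{AA,ABKW}. The idea of deforming a family of polynomial curves is borrowed from twistor theory~\cite{Pen}. The outcome is analogous to the existence of hyper-Hermitian four-manifolds that are not conformally hyper-K\"ahler; see Ref.~\cite{Boyer} for that geometry.

\section{Relaxation and oscillation}\label{s:dynamics}

Stationary learning protocols assume that the device settles. Call the couplings \emph{sign-symmetric} if $J_{ij}J_{ji}>0$ on every edge. The intertwiner can then be chosen positive, and $J(u)$ has real spectrum at every state. Whether this prevents oscillations depends on the cuts of the network.

\begin{theorem}[Convergence and its failure]\label{thm:dyn}\leavevmode
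\begin{itemize}
\item \textbf{Without exceptions.} Let $F$ satisfy the global hypotheses of Theorem~\ref{thm:energy} and have sign-symmetric couplings. For every constant drive, each forward trajectory of~\eqref{eq:dyn} that stays in a compact subset of $U$ approaches the set of fixed points.
\item \textbf{With a split.} There is a smooth site-wise reciprocal force on $\R^7$, with a fixed connected interaction graph and sign-symmetric couplings, for which~\eqref{eq:dyn} has a nonconstant periodic orbit.
\end{itemize}
\end{theorem}

\subsection{Without exceptions}

Choose the sign of $E$ so that all $\partial_yg_i=s_i$ are positive. Let $Z_i$ be the set of $x$ such that $F_i$ takes the value $f_i$ somewhere on the slice $u_i=x$. For fixed $x$, the function $g_i(x,\cdot)$ is defined on an open interval and has positive derivative. Hence $Z_i$ is open, and $h_i(\cdot,f_i)$ is well defined and smooth on it. Equation~\eqref{eq:W} then defines $W$ on $Z=\prod_iZ_i$. Along a trajectory in $Z$,
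\[
 \dot W=-\sum_i(y_i-h_i)\bigl(g_i(u_i,y_i)-g_i(u_i,h_i)\bigr)\le0,\qquad y_i=\partial_iE,
\]
with equality only at fixed points.

The limit set $\Omega$ of the trajectory is compact and invariant. Suppose that it meets a slice $u_i=x$ with $x\notin Z_i$. On that slice $\dot u_i$ has one strict sign. By invariance, $\Omega$ contains points on both sides of the slice. The trajectory must then cross the slice in both directions, which is impossible. So $\Omega\subset Z$, the trajectory eventually stays in a compact subset of $Z$, and LaSalle's invariance principle applies. \qed

\subsection{With a split}

Join the modules $A=\{1,2,3\}$ and $B=\{4,5,6,7\}$ by one bond between sites $1$ and $4$. With $\hat e_i$ the unit vector of site $i$, let
\[
 F_A=\nabla E_A(u_A)+\lambda u_4e^{u_1}\hat e_1,\qquad
 F_B=\nabla E_B(u_B)-\mu e^{-u_1}\hat e_4,\qquad \lambda,\mu>0 .
\]
The bond has $J_{14}=\lambda e^{u_1}$ and $J_{41}=\mu e^{-u_1}$, so it is a Hatano--Nelson bond whose bias depends on the state. Taking $s_i=J_{14}$ on $A$ and $s_j=J_{41}$ on $B$ gives an intertwiner.

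Consider the embedded closed curves
\begin{align*}
 \gamma_A(t)&=(\cos t,\ \sin t,\ -\cos t-\sin t),\\
 \gamma_B(t)&=(\sin2t,\ \cos t,\ \sin t,\ -\sin2t-\cos t-\sin t).
\end{align*}
Together they solve~\eqref{eq:dyn} with $f=0$ provided that
\[
 \nabla E_A(\gamma_A)=-\dot\gamma_A-\lambda e^{\cos t}\sin 2t\;\hat e_1,\qquad
 \nabla E_B(\gamma_B)=-\dot\gamma_B+\mu e^{-\cos t}\hat e_4 .
\]
A smooth vector field along an embedded closed curve is the restriction of the gradient of a compactly supported function whenever its circulation vanishes. One integrates the tangential part along the curve, extends affinely in the normal directions, and cuts off. Here the two circulations are
\[
 -\oint|\dot\gamma_A|^2dt+2\lambda I,\qquad -\oint|\dot\gamma_B|^2dt+2\mu I,\qquad
 I=\int_0^{2\pi}e^{\cos t}\cos2t\,dt=2\pi I_2(1)>0,
\]
where $I_2$ is the modified Bessel function. They vanish for suitable $\lambda,\mu>0$.

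Finally, add $K(\sum_{i\in A}u_i)^2$ to $E_A$ and $K(\sum_{j\in B}u_j)^2$ to $E_B$. These terms have zero gradient on the curves. For large $K$ they make all couplings within each module positive everywhere. \qed

\paragraph{Literature.}
The function $W$ extends the Lyapunov function of Cohen and Grossberg~\cite{CG}, who prescribe the algebraic form of the couplings. The first part of Theorem~\ref{thm:dyn} assumes only pointwise conditions on the Jacobian. Some networks with splits converge for other reasons, among them sign-symmetric chains~\cite{Smillie} and adaptation-level systems~\cite{Gro}. The second part shows that the loop condition, which all these classes share, does not by itself imply convergence.

\section{Conclusions}

We have determined the Jacobians for which exact training with state-dependent site-wise gains implies an energy. For connected networks of five or more sites, they are precisely the Jacobians that have no split and are not Loewner. On rings, on grids and for generic dense couplings, recalibrating the intertwiner at each operating point therefore leads back to Equilibrium Propagation, with a nonlinear transducer $g_i$ at each site.

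The classification also tells a designer where to look for something different. A device of this kind without a hidden energy must have a scalar bottleneck or Loewner couplings, and both routes can be realized. We do not know the corresponding classification for sites with several components and block-diagonal intertwiners, which would include complex optical fields.

\begin{thebibliography}{99}\small

\bibitem{SB} B.~Scellier and Y.~Bengio. Equilibrium propagation: bridging the gap between energy-based models and backpropagation. \emph{Front. Comput. Neurosci.} 11:24, 2017.

\bibitem{Scurria} A.~E. Scurria, D.~Vanden Abeele, B.~M. Mognetti and S.~Massar. Equilibrium propagation for non-conservative systems. arXiv:2602.03670, 2026.

\bibitem{BGWT} C.~B\"osch, Y.~Gediz, C.~C. Wanjura and H.~E. T\"ureci. Unifying physical backpropagation. arXiv:2608.11585, 2026.

\bibitem{FA} L.~J. Fern\'andez-Alc\'azar, J.~Guillamon, K.~Joshi and T.~Kottos. Physical adjoint learning in wave systems with asymmetric couplings. arXiv:2610.34815, 2026.

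\bibitem{Li} C.~Li, R.~Li, J.~Che, C.-Z. Wang and L.~Huang. Symmetry-driven in-situ physical adjoint computing beyond reciprocity. arXiv:2610.34637, 2026.

\bibitem{Kol} A.~Kolmogoroff. Zur Theorie der Markoffschen Ketten. \emph{Math. Ann.} 112:155--160, 1936.

\bibitem{Cun} W.~H. Cunningham. Decomposition of directed graphs. \emph{SIAM J. Algebraic Discrete Methods} 3:214--228, 1982.

\bibitem{Loewy} R.~Loewy. Principal minors and diagonal similarity of matrices. \emph{Linear Algebra Appl.} 78:23--64, 1986.

\bibitem{MS} D.~Monderer and L.~S. Shapley. Potential games. \emph{Games Econ. Behav.} 14:124--143, 1996.

\bibitem{CG} M.~A. Cohen and S.~Grossberg. Absolute stability of global pattern formation and parallel memory storage by competitive neural networks. \emph{IEEE Trans. Syst. Man Cybern.} 13:815--826, 1983.

\bibitem{CS} B.~Cessac and M.~Samuelides. From neuron to neural networks dynamics. arXiv:nlin/0609038, 2006.

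\bibitem{Ew} C.~Ewerhart. Ordinal potentials in smooth games. \emph{Econ. Theory} 70:1069--1100, 2020.

\bibitem{Duong} M.~H. Duong, T.~H. Dang-Ha, Q.~B. Tang and H.~M. Tran. Generalized potential games. arXiv:1908.06266, 2019.

\bibitem{Lee} H.-C. Lee. A kind of even-dimensional differential geometry and its application to exterior calculus. \emph{Amer. J. Math.} 65:433--438, 1943.

\bibitem{ChG} S.-S. Chern and P.~A. Griffiths. An inequality for the rank of a web and webs of maximum rank. \emph{Ann. Scuola Norm. Sup. Pisa} (4) 5:539--557, 1978.

\bibitem{Gro} S.~Grossberg. Competition, decision, and consensus. \emph{J. Math. Anal. Appl.} 66:470--493, 1978.

\bibitem{AA} A.~C. Antoulas and B.~D.~O. Anderson. On the scalar rational interpolation problem. \emph{IMA J. Math. Control Inform.} 3:61--88, 1986.

\bibitem{ABKW} A.~C. Antoulas, J.~A. Ball, J.~Kang and J.~C. Willems. On the solution of the minimal rational interpolation problem. \emph{Linear Algebra Appl.} 137/138:511--573, 1990.

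\bibitem{Pen} R.~Penrose. Nonlinear gravitons and curved twistor theory. \emph{Gen. Relativ. Gravit.} 7:31--52, 1976.

\bibitem{Boyer} C.~P. Boyer. A note on hyperhermitian four-manifolds. \emph{Proc. Amer. Math. Soc.} 102:157--164, 1988.

\bibitem{Smillie} J.~Smillie. Competitive and cooperative tridiagonal systems of differential equations. \emph{SIAM J. Math. Anal.} 15:530--534, 1984.

\bibitem{Murota} K.~Murota. \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.

\bibitem{Bouchet} A.~Bouchet. Reducing prime graphs and recognizing circle graphs. \emph{Combinatorica} 7:243--254, 1987.

\bibitem{DSS} M.~Drton, B.~Sturmfels and S.~Sullivant. Algebraic factor analysis: tetrads, pentads and beyond. \emph{Probab. Theory Relat. Fields} 138:463--493, 2007.

\end{thebibliography}

\appendix

\section{Green's functions of networks without a split}\label{a:generic}

The following lemma is an instance of the rank theory of mixed matrices~\cite{Murota}. We include a direct proof.

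\begin{lemma}\label{lem:generic}
Let $J$ be a real $N\times N$ matrix without a split, $N\ge4$. For an open dense set of diagonal $D$, all entries and all tetrads of $G=(J+D)^{-1}$ are nonzero.
\end{lemma}

\begin{proof}
Each of these quantities is rational in $D$, so it suffices to show that none vanishes identically. For the diagonal entries, take $D$ large.

Say that a square matrix $X$ has property $(*)$ if
\[
 \rank X[A,B]\ge\min(2,|A|,|B|)
\]
for every ordered partition $(A,B)$ of its indices. The matrix $J$ has this property. If $|A|=1$ or $|B|=1$, move one more index to that side and use the absence of splits.

Eliminating an index $r$ by a Schur complement replaces $X$ by the matrix
\[
 X'_{ij}=X_{ij}-tX_{ir}X_{rj}\quad(i,j\ne r),\qquad t=(X_{rr}+D_r)^{-1}.
\]
We claim that $X'$ inherits $(*)$ for all small $t\ne0$. Let $(A,B)$ partition the remaining indices and put $\varrho=\min(2,|A|,|B|)$. If $\rank X[A,B]\ge\varrho$, the same holds for $X'$ when $t$ is small. Otherwise, note that $X[A,B\cup\{r\}]$ and $X[A\cup\{r\},B]$ both have rank at least $\varrho$. Then $X[A,B]$ has rank $\varrho-1$, the column $X[A,r]$ is outside its column space, and the row $X[r,B]$ is outside its row space. The rank-one update therefore raises the rank to $\varrho$ for every $t\ne0$. This proves the claim.

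Eliminate in this way all indices outside a set $T$. We obtain a matrix $X$ with property $(*)$ such that $G[T,T]=(X+D[T,T])^{-1}$ whenever this inverse exists. For $T=\{i,j\}$, the entry $G_{ij}$ is a nonzero multiple of $X_{ij}\ne0$. For $T=\{i,j,k,l\}$, Jacobi's identity for complementary minors shows that $\det G[\{i,j\},\{k,l\}]$ is a nonzero multiple of $\det X[\{i,j\},\{k,l\}]\ne0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:rigid}}\label{a:rigid}

We pass to a frame in which all tetrads are nonzero, find five sites on which the matrix is not Loewner, and add the other sites one at a time. Reduction to five vertices is familiar from Bouchet's theory of prime graphs~\cite{Bouchet}. Tetrads, and their five-index counterparts, also arise in factor analysis~\cite{DSS}.

\subsection{A generic frame and part (i)}

Choose $D$ as in Lemma~\ref{lem:generic} and put $G=(H+D)^{-1}$. This matrix is symmetric. It is not Loewner, because $CG-GC=-G(CH-HC)G$ for every diagonal $C$. The one-forms $x_i=\sum_j(H+D)_{ij}\,du_j$ form a basis, and
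\[
 du_i=\sum_jG_{ij}x_j,\qquad \omega_i=x_i\wedge du_i .
\]
For a set $T$ of at least four sites and $i\in T$, define
\[
 V_T=\spn(x_j:j\in T),\qquad z_{i,T}=\sum_{j\in T}G_{ij}x_j,\qquad
 \omega_{i,T}=x_i\wedge z_{i,T},\qquad P_{i,T}=\spn(x_i,z_{i,T}).
\]
For the full set of sites these are $\omega_i$ and $P_i$. For any numbers $c_i$,
\begin{equation}\label{eq:comm}
 \sum_{i\in T}c_i\,\omega_{i,T}=\sum_{i<j\text{ in }T}(c_i-c_j)\,G_{ij}\;x_i\wedge x_j .
\end{equation}
In particular $\sum_i\omega_{i,T}=0$. The coefficient of $x_i\wedge x_j\wedge x_k\wedge x_l$ in $\omega_{i,T}\wedge\omega_{j,T}$ is a tetrad up to sign. Hence $P_{i,T}\cap P_{j,T}=0$ for $i\ne j$, which proves (i).

\subsection{Five sites detect the Loewner property}

\begin{lemma}\label{lem:five}
Let $G$ be symmetric with all tetrads nonzero, $N\ge5$. If every principal $5\times5$ submatrix is Loewner, then $G$ is Loewner.
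\end{lemma}

\begin{proof}
An antisymmetric matrix has rank at most two exactly when all its principal $4\times4$ Pfaffians vanish. Write $c_{ij}=c_i-c_j$ and use $c_{ik}c_{jl}=c_{ij}c_{kl}+c_{il}c_{jk}$. For distinct nodes, the Pfaffian of $(c_{ij}G_{ij})$ on $\{i,j,k,l\}$ vanishes exactly when
\begin{equation}\label{eq:cross}
 \frac{c_{ij}c_{kl}}{c_{il}c_{jk}}
 =\frac{G_{ik}G_{jl}-G_{il}G_{jk}}{G_{ij}G_{kl}-G_{ik}G_{jl}} .
\end{equation}
Each quadruple of sites thus prescribes the cross-ratio of its nodes. This condition is M\"obius invariant, so we may place the nodes on the real projective line.

Fix distinct $c_1,c_2,c_3$, and define $c_k$ for $k\ge4$ by the cross-ratio prescribed for $\{1,2,3,k\}$. Call a quadruple \emph{correct} if its nodes are distinct and satisfy~\eqref{eq:cross}. Each $\{1,2,3,k\}$ is correct, since it lies in a Loewner five-set.

If a five-set contains two correct quadruples, all its quadruples are correct. Indeed, its own Loewner nodes can be normalized to agree with ours on the three common sites, and the two cross-ratios then force agreement on the other two.

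Now let a quadruple have $m\ge2$ sites outside $\{1,2,3\}$, and adjoin a missing element of $\{1,2,3\}$. The resulting five-set contains $m$ quadruples with only $m-1$ sites outside $\{1,2,3\}$. By induction on $m$, every quadruple is correct. A final M\"obius transformation makes all nodes finite.
\end{proof}

\subsection{Part (ii)}

Call a solution of $\sum_{i\in T}\alpha_i\wedge\omega_{i,T}=0$, with $\alpha_i\in V_T$, \emph{trivial} if $\alpha_i\in\alpha+P_{i,T}$ for a common $\alpha\in V_T$. Call $T$ \emph{rigid} if all solutions are trivial. The trivial solutions form a space of dimension $3|T|$.

\paragraph{Four sites are rigid.}
If $|T|=4$ and $i\ne j$, then $V_T=P_{i,T}\oplus P_{j,T}$. So $P_{j,T}\wedge\omega_{i,T}$ and $P_{i,T}\wedge\omega_{j,T}$ span $\Lambda^3V_T$. The solution space therefore has dimension $16-4=12$.

\paragraph{Adding a site.}
Let $T$ be rigid with $|T|\ge4$, let $T'=T\cup\{n\}$, and suppose that $G[T',T']$ is not Loewner. We show that $T'$ is rigid.

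Take a solution for $T'$. Setting $x_n=0$ gives a solution for $T$, which is trivial. Moreover $P_{i,T}+\R x_n=P_{i,T'}+\R x_n$ for $i\in T$. After subtracting a trivial solution we may therefore assume that
\[
 \alpha_i=c_ix_n\quad(i\in T),\qquad \alpha_n=\sum_{j\in T}b_jx_j
\]
for some numbers $c_i$ and $b_j$. By~\eqref{eq:comm}, the equation becomes
\begin{equation}\label{eq:step}
 (c_i-c_j)\,G_{ij}=b_iG_{nj}-b_jG_{ni},\qquad i,j\in T .
\end{equation}
Subtracting further trivial solutions, we may add a common constant to the $c_i$, and we may add a multiple of $(G_{nj})_{j\in T}$ to $(b_j)_{j\in T}$.

Suppose first that the $c_i$ are distinct. Shift them so that none is zero, and put
\[
 c_i'=\frac1{c_i},\quad v_i=\frac{(G_{ni},\,b_i)}{c_i}\quad(i\in T),\qquad c_n'=0,\quad v_n=(0,1).
\]
Equation~\eqref{eq:step} gives $(c_i'-c_j')G_{ij}=[v_i,v_j]$ for $i,j\in T$, and for $j=n$ this identity holds by definition. Then $G[T',T']$ is Loewner, contrary to assumption.

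Hence $c_i=c_j$ for some $i\ne j$ in $T$. Normalize so that $c_i=c_j=0$ and, using $G_{ni}\ne0$, so that $b_i=0$. Equation~\eqref{eq:step} gives $b_j=0$. For every other $k\in T$ it gives
\[
 c_kG_{ik}=b_kG_{in},\qquad c_kG_{jk}=b_kG_{jn}.
\]
The tetrad $\det G[\{i,j\},\{k,n\}]$ is nonzero, so $c_k=b_k=0$. The solution is trivial.

\paragraph{Induction.}
By Lemma~\ref{lem:five}, $G$ is not Loewner on some five-set. It is then not Loewner on any larger set either. Start from four sites of this five-set, add the fifth, and then add the remaining sites one at a time. Every set in this chain is rigid, which proves (ii).

\subsection{Part (iii)}

Suppose that $\beta\ne0$ and $\beta\wedge\omega_i=0$ for all $i$. Then $\beta=x_i\wedge\xi_i+du_i\wedge\eta_i$ for some one-forms $\xi_i,\eta_i$, so $\beta$ has rank two or four. If the rank is four, the four-dimensional support of $\beta$ contains every $x_i$. This is impossible for $N\ge5$.

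If the rank is two, the support of $\beta$ is a plane $\Pi$ that meets every $P_i$ nontrivially. By (i), the intersections are $N$ distinct lines. Choose a basis $\xi,\eta$ of $\Pi$ with $\eta$ on none of these lines. Then
\[
 \omega_i=(\xi+c_i\eta)\wedge w_i
\]
for distinct numbers $c_i$ and some one-forms $w_i$. Put $\theta_r=\sum_ic_i^{\,r}w_i$. The identity $\sum_i\omega_i=0$ reads $\xi\wedge\theta_0+\eta\wedge\theta_1=0$, and wedging with $\xi$ shows that $\theta_1\in\Pi$. Therefore
\[
 \sum_ic_i\,\omega_i=\xi\wedge\theta_1+\eta\wedge\theta_2
\]
is divisible by $\eta$ and has rank at most two. By~\eqref{eq:comm}, $G$ is Loewner. This contradiction proves (iii). \qed

\end{document}
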